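# Almost-sure ATL\* with finite memory against less informed opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decidability results for strategic logics under hierarchical observation usually let the opponents of a coalition know at least as much as the coalition. We study the opposite order, in which a coalition can exploit its opponents' ignorance. Objectives must hold with probability one. Both sides use finite-memory strategies of unbounded size, and each side shares a secret source of randomness. We prove that model checking ATL\* is decidable when observation is hierarchical and every coalition in the formula observes at least as much as its opponents and sees their past moves. For one agent against one opponent and parity objectives, this problem is 2EXPTIME-complete. If the opponent's moves are hidden, it becomes undecidable, already for a blind opponent and a co-Büchi objective.

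## 1 Introduction

The logic ATL\* [1] describes what coalitions of agents can enforce in a multiagent system. With imperfect information and perfect recall its model-checking problem is undecidable, because multiplayer games are [19, 20]. The classic remedy is to order the agents by how much they observe [8, 16, 19, 20].

Berthon, Maubert and Murano [4] brought this remedy to ATL\* in two ways. For ATL\* itself, they hand the opponents' moves to an omniscient Nature and solve the resulting games bottom-up. With strategy contexts, they decide *hierarchical instances*, in which inner quantifiers concern better informed agents. The same order governs the decidable instances of Strategy Logic in [5]. In all these results, whoever answers a strategy knows at least as much as its owner.

Replacing opponents by Nature is harmless when every play must be winning. It is no longer harmless when agents randomise and must win with probability one, since an opponent who does not see the position may be unable to avoid a risk. The statement "the coalition has strategies that beat all strategies of its less informed opponents" then nests quantifiers in the order that hierarchical instances exclude.

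Some restriction on memory is unavoidable. For a single partially informed agent with arbitrary strategies, almost-sure co-Büchi and positive Büchi objectives are undecidable [2, 13]. We therefore take strategies on both sides to be finite-state, with no bound on their size.

**Our contribution.** Call a coalition *upper* if all agents are ordered by observation, the coalition lies at the top of this order, and its members see the past moves of the other agents. Each side shares a die that the other side does not see. For finite-state strategies we prove the following.

- Model checking almost-sure ATL\* is decidable when all coalitions in the formula are upper (Theorem 4). This covers all ω-regular objectives and any number of agents on each side.
- For an upper coalition of one agent facing one opponent, almost-sure parity is 2EXPTIME-complete (Theorem 14).
- If the opponent's moves are hidden, the two-agent problem is undecidable (Theorem 15). So hierarchical observation of positions, which suffices in [4], does not suffice here.

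The main difficulty is that a coalition may have to keep a threat credible while eventually ceasing to carry it out. Our strategies secretly *commit* to a guess about the current position and about the opponents' future behaviour. A wrong guess may never be refuted, so commitments accumulate. We show that their number can be bounded, and that finitely many guesses suffice at each stage.

**Related work.** Almost-sure parity with finite memory is decidable for one agent who has no opponent [11], a perfectly informed opponent [14, 17], or a better informed opponent [12]. For the opposite order, Chatterjee and Doyen [12] decide reachability and safety in a related game with pure strategies and a perfectly informed first player. Bertrand, Genest and Gimbert [6] decide almost-sure Büchi games between two randomising agents with arbitrary observations. We know of no earlier decision procedure for finite-memory almost-sure parity against a less informed opponent, and of no undecidability proof for the general two-agent problem. Probabilistic variants of ATL have been studied with imperfect information and memoryless agents [3], and with perfect information and private dice [10].

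Several ingredients come from earlier work. The reduction to co-Büchi objectives and the marking of safe positions inside a belief follow [11]. Playing every move that preserves the winning region, and examining the opponent's beliefs about that strategy, comes from [6]. We also use nested knowledge sets [7, 19], instructions issued by a less informed coordinator [18], and chains of sets in the manner of Safra [21].

**Outline.** Section 2 fixes notation. Section 3 defines the logic and reduces model checking to a game problem, which Section 4 solves. Section 5 treats games with two agents, and Section 6 concludes.

## 2 Preliminaries

A deterministic parity automaton assigns a priority $\Omega(q)\in\mathbb N$ to each state. It accepts an infinite word if the least priority seen infinitely often is even. Every LTL formula can be translated effectively into such an automaton.

A *bottom component* of a finite graph is a strongly connected set of nodes that no edge leaves. A finite Markov chain almost surely enters a bottom component and visits all its nodes infinitely often. Each reachable bottom component is entered with positive probability.

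A *chain* of length $\ell\ge 0$ is a sequence of sets $\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_\ell$. To *cut* it at $i\geq 1$ is to delete $X_i,\dots,X_\ell$. To *extend* it by $x$ is to append $X_\ell\cup\{x\}$ if $x\notin X_\ell$, and to do nothing otherwise.

## 3 Almost-sure ATL\* with imperfect information

### 3.1 Definitions

**Definition 1.** A *stochastic game structure* $\mathcal G$ has finite sets $\mathrm{Ag}$ of agents, $\mathrm{Mov}$ of moves and $V$ of positions. It assigns a distribution on $V$ to each position and joint move, and a set of atomic propositions to each position. Each agent $a$ has an equivalence relation $\sim_a$ on $V$, whose classes are her *observations*.

A *profile* for a set of agents consists of a finite nonempty set $R$, the *die*, and a deterministic finite-state machine for each member. In every round a fresh $r\in R$ is drawn uniformly and shown to the members only. Each machine outputs a move from its state and $r$. It then updates its state from $r$ and its owner's observation of the new position. The profile is *deterministic* if $|R|=1$. Thus **all profiles in this paper are finite-state**.

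The syntax is that of ATL\*:
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi\mid \mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi .$$
Boolean and temporal operators have their usual meaning. The formula $\langle\!\langle A\rangle\!\rangle\varphi$ holds at position $v$ if $A$ has a profile such that, for every profile of $\mathrm{Ag}\setminus A$, the play from $v$ satisfies $\varphi$ with probability one. The *model-checking problem* asks whether a formula, all of whose temporal operators lie under strategic ones, holds at a given position.

**Example 2.** Consider this variant of hide-or-run [15], in which past moves are public. In each round an agent waits or throws, and her opponent hides or runs. A throw during a run wins the game for her. A throw without a run, or a run without a throw, is a bad round. She wants finitely many bad rounds.

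If the opponent can compute her memory state, she loses: he runs exactly when a throw has probability zero. With a secret die she wins. She plays at random, but in each round she may silently decide to wait until the next run, after which she starts again. In a bottom component without runs, she has stopped throwing. No bottom component outside the won position contains a run, because the moves leading to it could also have been played at random and ended with a throw.

**Definition 3.** A coalition $A$ is *upper* in $\mathcal G$ if:

1. the relations $\sim_a$, for $a\in\mathrm{Ag}$, are totally ordered by inclusion;
2. ${\sim_a}\subseteq{\sim_{a'}}$ for all $a\in A$ and $a'\notin A$;
3. whenever two transitions of positive probability lead to positions that some $a\in A$ cannot distinguish, the agents outside $A$ make the same moves in both.

### 3.2 Model checking almost-sure ATL\*

**Theorem 4.** *Model checking almost-sure ATL\*, with finite-state profiles on both sides, is decidable on instances in which every coalition of the formula is upper in the structure.*

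We reduce the problem to games of the following form.

**Definition 5.** A *game* has *players* $1,\dots,k$ and *opponents* $1,\dots,m$, where $k,m\ge1$, each with a finite set of moves. It consists of:

- a finite set $V$ of positions, a nonempty initial set $K_0\subseteq V$, and a set $\mathrm{Bad}\subseteq V$;
- a nonempty set $\Delta(v,c,b)\subseteq V\cup\{\top\}$ for each position $v$, joint move $c$ of the players and joint move $b$ of the opponents;
- observation maps $e_1,\dots,e_m$ on $V$ for the opponents and $o_1,\dots,o_k$ for the players, such that each map in the list $e_1,\dots,e_m,o_1,\dots,o_k$ determines the preceding ones.

The next position is drawn uniformly from $\Delta(v,c,b)$, and the play ends if $\top$ is drawn. Profiles are as before, except that the players' machines also read $b$ when they update.

Profiles $\sigma$ for the players and $\tau$ for the opponents define a finite *product graph*. Its nodes are $\top$ and the triples made of a position and the two joint memory states. A *bad component* is a bottom component containing a bad position. We say that $\sigma$ *wins from* $v$ if, for every $\tau$, no bad component is reachable when the play starts in $v$. Equivalently, Bad is almost surely visited finitely often. The game is *winning* if a single $\sigma$ wins from all of $K_0$.

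**Theorem 6.** *One can decide whether a game as in Definition 5 is winning, and if so compute a winning profile.*

*Proof of Theorem 4 from Theorem 6.* Being upper depends neither on the labelling nor on the initial position. As in [4], we may therefore evaluate innermost strategic subformulas at every position and replace them by fresh propositions. It remains to decide $\langle\!\langle A\rangle\!\rangle\psi$ at a position $v_0$, where $\psi$ is given by a deterministic parity automaton. We may assume that some priority is odd.

The players are the members of $A$, and the opponents are the other agents. If a side is empty, add a member with a single move, perfectly informed if a player and blind if an opponent. By condition 3, reading $b$ gives the members of $A$ no new information.

Positions are triples $(v,q,p)$, where $q$ is the automaton's state after reading $v$ and $p$ is an odd priority. Observations depend only on $v$. The initial set contains the triple for $v_0$ with each value of $p$. Transitions follow those of positive probability in $\mathcal G$ and keep $p$ fixed. If $\Omega(q)<p$, then $\top$ is an additional successor. A position is bad if $\Omega(q)=p$.

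For fixed profiles, the bad components with third coordinate $p$ are exactly the bottom components of least priority $p$ in the product of $\mathcal G$, the automaton and the profiles. Hence the game is winning if and only if the formula holds. ∎

## 4 Games against less informed opponents

This section proves Theorem 6. We first remove all players but one. We then describe the opponents' behaviour by finite objects, and use them to solve the remaining game.

For $K\subseteq V$ and an observation $o$ of player $k$, let
$$\mathrm{post}(K,c,b,o)=\{v'\in V\mid o_k(v')=o\text{ and }v'\in\Delta(v,c,b)\text{ for some }v\in K\}.$$
A node of a product graph other than $\top$ is *safe* if no bad position is reachable from it, its own included.

**Lemma 7.**

1. *If $\sigma$ does not win from $v$, then some deterministic $\tau$ witnesses this.*
2. *Suppose $\sigma$ wins from $v$, and some sequence of opponents' moves can lead to position $v'$ with memory $\mu$. Then $\sigma$ started in $\mu$ wins from $v'$.*
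3. *If $\sigma$ wins from $v$, then for every $\tau$ some nonempty path leads from the initial node to $\top$ or to a safe node.*

*Proof.* (1) Let $C$ be a bad component, reached along outcomes $w_0$ of the opponents' die. There is a nonempty word $w$ of outcomes such that, from every node of $C$, some path along $w$ meets Bad. To build it, treat the nodes one at a time: follow the word built so far from the node, which stays in $C$, and append outcomes leading to Bad. Now replace the die by the sequence $w_0w^\omega$, which needs only a finite counter. With positive probability the play is in $C$ after $w_0$. Each copy of $w$ then meets Bad with probability bounded away from zero.

(2) The opponents can play the given sequence and then start any profile.

(3) Go to a bottom component. ∎

### 4.1 Removing the best informed player

We show that player $k$ needs only a bounded amount of private memory, provided player $k-1$ tells her in each round how to use it.

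**Proposition 8.** *From a game $\Gamma$ with $k\ge2$ players one can compute a game $\Gamma^-$ with $k-1$ players that is winning if and only if $\Gamma$ is. A winning profile for $\Gamma^-$ effectively yields one for $\Gamma$.*

*Proof.* A *record* is a triple $\rho=(K,H,z)$, where $K\subseteq V$, $H$ is a chain of subsets of $K$, and $z$ is a bit. The positions of $\Gamma^-$ are the pairs $(v,\rho)$. Observations and membership in Bad depend only on $v$. Initially $v\in K_0$, $K=K_0$, the chain has length 0, and $z=1$.

Besides her own move, player $k-1$ chooses two tables $f$ and $g$. In position $(v,\rho)$, the move $f(\rho)$ is played on behalf of player $k$. If the opponents play $b$ and $\Gamma$ moves to $v'\neq\top$, the new record is $g(\rho,b,o_k(v'))$.

A winning profile for $\Gamma^-$ gives one for $\Gamma$, because player $k$ can run the machine of player $k-1$ and keep the record herself.

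Conversely, let $\sigma$ win $\Gamma$, with die $R$ and set $M$ of joint memory states. Write $\sigma(\mu,r)$ for its joint move, and $\mu\cdot(r,b,o)$ for its update when player $k$ observes $o$. Let $\mu^-$ be the part of $\mu$ that belongs to players $1,\dots,k-1$. Let $U\subseteq V\times M$ be the set of pairs reachable under some sequence of opponents' moves.

*The new profile.* The die yields a tuple $(r,\tilde v,\tilde\mu,\varepsilon)\in R\times V\times M\times\{0,1\}$. Players $1,\dots,k-1$ choose their own moves as in $\sigma$, using $r$. Player $k-1$ also stores:

- their joint memory $\nu$;
- a state $\mu^*\in M$, initially the initial state of $\sigma$;
- a chain $D$ of subsets of $(V\setminus\mathrm{Bad})\times M$, initially of length 0.

The *index* of a set $X\subseteq V$ at $\mu$ is the least $j$ with $X\times\{\mu\}\subseteq D_j$, or $\infty$ if there is none. A state $\mu$ *fits* a record $(K,H,z)$ if $\mu^-=\nu$, $K\times\{\mu\}\subseteq U$, and all sets of $H$ have finite index at $\mu$.

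Define $[\rho]=\mu^*$ if $z=1$. If $z=0$, let $[\rho]$ be a fitting state at which the vector of indices of $H_1,H_2,\dots$ is lexicographically least, with ties broken in a fixed way. If no state fits, the table entries for $\rho$ are arbitrary.

Let $\mu=[\rho]$ and $c=\sigma(\mu,r)$. The move $f(\rho)$ is the last component of $c$. The record $g(\rho,b,o)$ and the new values of $D$ and $\mu^*$ are computed as follows.

1. *Advance.* Let $\mu'=\mu\cdot(r,b,o)$. Apply $\mathrm{post}(\cdot,c,b,o)$ to $K$ and to each $H_i$. Replace each $D_j$ by the set of pairs $(w',\eta\cdot(r,b,o_k(w')))$ such that $(w,\eta)\in D_j$, $w'\in\Delta(w,\sigma(\eta,r),b)\cap V$, and $o_{k-1}(w')$ is the observation determined by $o$.
2. *Cut.* Cut $D$ at the first $j$, if any, such that $D_j$ contains a bad position or equals $D_{j-1}$. Then cut $H$ at the first $i$, if any, such that $H_i$ has infinite index at $\mu'$ or equals $H_{i-1}$.
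3. *Extend.* If $\varepsilon=1$ and $\tilde v\notin\mathrm{Bad}$, extend $D$ by $(\tilde v,\tilde\mu)$. If moreover $\tilde\mu=\mu'$ and $\tilde v\in K$, extend $H$ by $\tilde v$.
4. *Select.* Set $\mu^*=\tilde\mu$, and set $z=1$ exactly if $\tilde\mu=\mu'$.

The update of $D$ depends on $o$ only through the observation of player $k-1$. So she can maintain $D$ and prepare both tables.

By induction, in every reachable position $(v,\rho)$ we have $v\in K$, and $[\rho]$ fits $\rho$. Indeed $\mu'$ fits the record obtained after Step 3.

Step 1 turns an inclusion $H_i\times\{\mu\}\subseteq D_j$ into $H_i\times\{\mu'\}\subseteq D_j$. Hence Steps 1–3 do not increase the index of any set that survives. Passing from $\mu'$ to the new $[\rho]$ does not increase the vector of indices lexicographically.

*The new profile wins.* Suppose that a deterministic $\tau$ yields a reachable bad component $C$. Let $\ell$ be the least length of $H$ in $C$. Let $J$ be the least length of $D$ among the nodes of $C$ where $H$ has length $\ell$. Since $\varepsilon=0$ is always possible, the lengths after Step 2 are always those of some node of $C$. In particular $H_1,\dots,H_\ell$ are never cut in $C$.

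It suffices to find a node of $C$ with $v\in H_\ell$. This property persists, so it then holds throughout $C$. But $H_\ell$ has finite index and therefore contains no bad position, a contradiction.

The vector of the first $\ell$ indices never increases lexicographically in $C$. By strong connectivity it is constant. Consequently, *the index of $H_{\ell+1}$ does not increase as long as this set survives.*

Start at a node of $C$ with lengths $\ell$ and $J$. Since $(v,[\rho])\in U$, Lemma 7 gives a nonempty path in the product of $\Gamma$, $\sigma$ and $\tau$, from $v$, $[\rho]$ and the current state of $\tau$, to $\top$ or to a safe node. The new profile reproduces this path when the die always yields $\tilde\mu=\mu'$. As $C$ is a bottom component, the path ends in a safe node $(\hat v,\hat\mu,\hat q)$.

Take $\varepsilon=0$ in all rounds but the last, so that by minimality the lengths remain $\ell$ and $J$. In the last round take $\varepsilon=1$ and $\tilde v=\hat v$. If $\hat v\in H_\ell$, we are done. Otherwise we have created a set $H_{\ell+1}$ that contains the current position and has index at most $J+1$.

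Continue in $C$ towards a node where $H$ has length $\ell$, and consider the first round in which $H_{\ell+1}$ is cut. It contains the current position up to that moment. If it is cut because it equals $H_\ell$, we are done. Otherwise its index, some $j\le J+1$ at the start of the round, has become infinite. So $D$ has just been cut at some $j'\le j$.

If $j'\le J$, the lengths after Step 2 contradict the choice of $J$. Hence $j'=j=J+1$. The index has then been $J+1$ all along, so $D_{J+1}$ was created together with $H_{\ell+1}$ and was not cut earlier.

Thus $D_{J+1}=D_J\cup N$, where $N$ consists of the descendants of $(\hat v,\hat\mu)$ under Step 1. Since $o_{k-1}$ determines the opponents' observations, the paths that produce $N$ are consistent with $\tau$ started in $\hat q$. They start in a safe node, so $N$ contains no bad position. Neither does $D_J$, which was not cut. Therefore $D_{J+1}$ was cut because it equals $D_J$. But then $H_{\ell+1}$ has index at most $J$, a contradiction. ∎

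### 4.2 Plans of the opponents

A *system* is a finite set $S$ with a nonempty set $\mathrm{succ}(s,b)\subseteq S\cup\{\top\}$ for each $s\in S$ and each joint move $b$ of the opponents. It carries observation maps $e_1,\dots,e_m$, each determining the preceding ones.

A *plan of level* $m+1$ is an element of $S$. A plan of level $i\le m$ consists of a move of opponent $i$ and a nonempty set of plans of level $i+1$, its *members*. The *type* $|p|$ is obtained by erasing all moves: $|s|=s$, and $|p|$ is the set of types of the members of $p$. A *plan* is a plan of level 1. For $m=1$, it is just a move together with a belief.

A *branch* is a sequence $\beta=(p_1,\dots,p_m,s)$ in which $p_1$ is a plan and each further entry is a member of the previous one. It determines a joint move $b(\beta)$. A *step* is a pair $(\beta,s')$ with $s'\in\mathrm{succ}(s,b(\beta))\cap S$. Its *next types* are $t_{m+1}(\beta,s')=s'$ and, for $i\leq m$,
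$$t_i(\beta,s')=\{\,t_{i+1}(\gamma,s'')\mid(\gamma,s'')\text{ is a step},\ \gamma\text{ begins with }p_1,\dots,p_i,\ e_i(s'')=e_i(s')\,\}.$$
The set $t_i(\beta,s')$ contains $t_{i+1}(\beta,s')$, and depends only on $p_1,\dots,p_i$ and $e_i(s')$.

The branches *of* a set $\mathcal P$ of plans are those with $p_1\in\mathcal P$. We call $\mathcal P$ *closed* if, for each of its branches $\beta=(p_1,\dots,p_m,s)$:

- $\top\notin\mathrm{succ}(s,b(\beta))$;
- for each step $(\beta,s')$, some plan of $\mathcal P$ has type $t_1(\beta,s')$.

Unions of closed sets are closed. For closed $\mathcal P$, the graph $B(\mathcal P)$ has the branches of $\mathcal P$ as nodes. It has an edge from $\beta$ to $(p'_1,\dots,p'_m,s')$ if $(\beta,s')$ is a step and $|p'_i|=t_i(\beta,s')$ for all $i$. This edge is labelled $(b(\beta),e_m(s'))$. If $\mathcal Q\subseteq\mathcal P$ are closed, then $B(\mathcal Q)$ is a subgraph of $B(\mathcal P)$.

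**Lemma 9.** *For closed $\mathcal P$, the opponents have a profile $\tau_{\mathcal P}$ whose product with $S$, started at any branch of $\mathcal P$, has exactly the paths of $B(\mathcal P)$ from that branch.*

*Proof.* Opponent $i$ stores $p_1,\dots,p_i$ and plays the move of $p_i$. From his next observation he computes $t_1,\dots,t_i$. The die selects some $p'_1\in\mathcal P$ of type $t_1$, then a member $p'_2$ of $p'_1$ of type $t_2$, and so on. These exist because $\mathcal P$ is closed and $t_{j+1}\in t_j=|p'_j|$. Let the faces of the die be all tables of such choices. Then the opponents choose consistently, and every combination is possible. ∎

**Lemma 10.** *Let $\tau$ be deterministic, and suppose that no path from $s_0$ consistent with $\tau$ reaches $\top$. There are a nonempty closed set $\mathcal Q$ and a map $\pi\mapsto\beta(\pi)$ from these finite paths onto the branches of $\mathcal Q$ such that:*

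- *$\beta(\pi)$ ends in the last state of $\pi$, and $b(\beta(\pi))$ is the move of $\tau$ after $\pi$;*
- *for each one-step extension $\pi s'$, the graph $B(\mathcal Q)$ has an edge from $\beta(\pi)$ to $\beta(\pi s')$.*

*Proof.* Write $\pi\approx_i\pi'$ if two such paths have the same sequence of $e_i$-observations. Let $p_{m+1}(\pi)$ be the last state of $\pi$. Let $p_i(\pi)$ consist of the move of opponent $i$ after $\pi$ and the set $\{p_{i+1}(\pi')\mid\pi'\approx_i\pi\}$. These form a branch $\beta(\pi)$. Let $\mathcal Q$ be the set of all $p_1(\pi)$.

The relation $\approx_{i+1}$ refines $\approx_i$. Choosing members one level at a time, we see that the branches beginning with $p_1(\pi),\dots,p_i(\pi)$ are exactly the $\beta(\pi')$ with $\pi'\approx_i\pi$. The case $i=1$ gives surjectivity. Downward induction on $i$ then gives
$$t_i(\beta(\pi),s')=\{\,|p_{i+1}(\pi's'')|\ :\ \pi's''\approx_i\pi s'\,\}=|p_i(\pi s')| .$$
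So $\mathcal Q$ is closed and the required edges exist. ∎

### 4.3 Games with one player

Assume now that $k=1$, and call a profile of the player a *strategy*. The following object records the commitments she has made.

**Definition 11.** A *monitor* $E$ has a finite set $X$ of states. Each $x\in X$ carries a nonempty set $K(x)\subseteq V$, a set $H(x)\subseteq K(x)\setminus\mathrm{Bad}$, and a possibly empty set of *allowed* moves. There is a partial transition function $x\cdot(c,b,o)$, for $c$ allowed at $x$. Whenever $x'=x\cdot(c,b,o)$ is defined,
$$K(x')=\mathrm{post}(K(x),c,b,o)\quad\text{and}\quad H(x')=\mathrm{post}(H(x),c,b,o).$$
The *width* of $E$ is the largest size of $K(x)\setminus H(x)$.

A play from $x$ starts in a position of $K(x)$, with the monitor running alongside. The player must use allowed moves, and an undefined transition ends the play as $\top$ does. The state $x$ is *winning* if a single strategy wins in this sense from all of $K(x)$. Lemma 7 applies to such plays unchanged.

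The *initial monitor* has the nonempty sets $K\subseteq V$ as states, with $H=\emptyset$. It allows all moves, and a transition is defined whenever its target is nonempty. The game is winning exactly if the state $K_0$ is. We compute the winning states of a monitor by recursion on its width.

Given $W\subseteq X$, call a move *good* at $x$ if it is allowed and all its defined transitions lead into $W$. Call $W$ *stable* if it contains all winning states and each of its states has a good move.

The player's memory depends only on her die and on what she observes. By Lemma 7(2), a winning strategy that has brought the monitor to $x'$ therefore still wins from all of $K(x')$. So it visits only winning states, and it uses only good moves if $W$ contains all winning states.

Fix a stable $W$. Consider the system
$$S=\{(v,x)\mid x\in W,\ v\in K(x)\},$$
with observations taken from $v$. The set $\mathrm{succ}((v,x),b)$ collects the results of one round under $b$ and all good moves, with $\top$ standing for the end of the play.

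For each closed set $\mathcal P$ of plans of $S$ we define a monitor $E_{\mathcal P}$. It adds one commitment: to keep a larger set of positions away from Bad for as long as the opponents behave as $B(\mathcal P)$ predicts.

- Its states are the triples $(x,H',Z)$ with $x\in W$, $H(x)\subsetneq H'\subseteq K(x)\setminus\mathrm{Bad}$, and $Z$ a nonempty set of branches of $\mathcal P$. Such a state carries the sets $K(x)$ and $H'$.
- Given $(c,b,o)$, let $x'=x\cdot(c,b,o)$ and $H''=\mathrm{post}(H',c,b,o)$. Let $Z'$ be the set of targets of edges from $Z$ labelled $(b,e)$, where $e$ is the $e_m$-observation determined by $o$.
- The move $c$ is allowed if it is good at $x$, and $H''\cap\mathrm{Bad}=\emptyset$ for all $(b,o)$ such that $x'$ is defined and $Z'\ne\emptyset$.
- For allowed $c$, the transition leads to $(x',H'',Z')$ if $x'$ is defined, $Z'\neq\emptyset$ and $H''\ne H(x')$. Otherwise it is undefined.

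This monitor has smaller width than $E$, or has no states.

A branch $\beta$ of $\mathcal P$ ending in $(v,x)$ is *favourable for* $\mathcal P$ if $v\in H(x)$, or if
$$y_\beta=(x,\ H(x)\cup\{v\},\ \{\beta\})$$
is a winning state of $E_{\mathcal P}$.

**Lemma 12.** *If some branch of a closed set $\mathcal P$ ends in $(v,x)$ with $x$ winning, then $\mathcal P$ has a favourable branch.*

*Proof.* Let $\sigma$ win from $x$. Play it from $v$ against $\tau_{\mathcal P}$, started at the given branch. As $\sigma$ uses good moves, the play follows $B(\mathcal P)$ and never ends. By Lemma 7(3) it can reach a safe node. Let $\hat\mu$ be the memory of $\sigma$ at that node, and let $\beta$ be the branch there, ending in $(\hat v,\hat x)$.

If $\hat v\in H(\hat x)$, then $\beta$ is favourable. Otherwise we claim that $\sigma$ started in $\hat\mu$ wins from $y_\beta$. It wins from $\hat x$ in $E$, and plays can only end earlier in $E_{\mathcal P}$. It remains to check that its moves are allowed in $E_{\mathcal P}$.

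Consider a history of this strategy in $E_{\mathcal P}$, followed by a move $c$ of $\sigma$ and a pair $(b,o)$ for which $x'$ is defined and $Z'\neq\emptyset$. Let $v'\in H''$. If $v'\in H(x')$, then $v'$ is not bad.

Otherwise $v'$ ends a path of $\sigma$ from $(\hat v,\hat\mu)$ with the same die outcomes, moves and observations. Since $Z'\ne\emptyset$, the opponents' moves and observations on this path label a path of $B(\mathcal P)$ from $\beta$. The machines of $\tau_{\mathcal P}$ read only their die and their observations, so suitable outcomes of that die make our path consistent with $\tau_{\mathcal P}$. Thus $v'$ is reachable from the safe node, and is not bad. ∎

**Lemma 13.** *Suppose that for every nonempty closed $\mathcal Q$, some branch of $\mathcal Q$ is favourable for some closed $\mathcal P\supseteq\mathcal Q$. Then all states of $W$ are winning.*

*Proof.* For each closed $\mathcal P$ and each winning state $y$ of $E_{\mathcal P}$, fix a strategy $\sigma_{\mathcal P,y}$ that wins from $y$. We define a strategy with two modes, which starts in the first.

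- In *free* mode at $x\in W$, the die selects one of the following options. The player may play any good move and stay free. Or she may *commit* to any such pair $(\mathcal P,y)$ in which $y$ has first component $x$.
- Once committed, she follows $\sigma_{\mathcal P,y}$, beginning in the current round, until a transition of $E_{\mathcal P}$ is undefined. If the play of $E$ continues, she becomes free again.

This strategy is finite-state and uses only good moves. Suppose that a deterministic $\tau$ yields a reachable bad component $C$.

If $C$ has no free node, consider the last commitment $(\mathcal P,y)$ on a path to $C$. Then $C$ gives a bad component for $\sigma_{\mathcal P,y}$ in $E_{\mathcal P}$, against $\tau$ started in its state at that time. This is impossible.

So $C$ has a free node, with underlying state $s_0\in S$. Restart $\tau$ from its state at that node. Every path of $S$ from $s_0$ consistent with $\tau$ can be followed in free mode, and therefore stays in $C$. In particular none reaches $\top$.

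Let $\mathcal Q$ be given by Lemma 10, and let $\beta$ be a branch of $\mathcal Q$ that is favourable for some $\mathcal P\supseteq\mathcal Q$. We have $\beta=\beta(\pi)$ for some path $\pi$. Follow $\pi$ in free mode.

We show that $C$ has a node whose position $v$ and monitor state $x$ satisfy $v\in H(x)$. If the end of $\pi$ is not such a node, commit to $(\mathcal P,y_\beta)$ and follow a path of $C$ to the next free node. Along this path:

- the transitions of $E$ are defined, as we stay in $C$;
- the current position belongs to $H'$;
- by Lemma 10, the set $Z$ contains the branch of the current extension of $\pi$, so it never becomes empty.

The commitment can therefore end only because $H''=H(x')$. At that moment the current position lies in $H(x')$.

The property $v\in H(x)$ is preserved by all transitions, so it holds throughout $C$. Hence $C$ contains no bad position, a contradiction. ∎

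*Proof of Theorem 6.* By Proposition 8 we may assume $k=1$. The following procedure computes the winning states of a monitor. Start with $W=X$.

1. Delete states without a good move until none is left. Build $S$, and let $\mathcal P$ be the largest closed set of plans.
2. If $\mathcal P=\emptyset$, return $W$. Otherwise compute recursively the winning states of $E_{\mathcal P}$.
3. If $\mathcal P$ has a favourable branch, let $p$ be its first entry. Replace $\mathcal P$ by the largest closed subset of $\mathcal P\setminus\{p\}$, and go to Step 2.
4. Otherwise choose a branch of $\mathcal P$, ending in $(v,x)$. Delete $x$ from $W$, and go to Step 1.

Largest closed subsets are found by repeatedly deleting plans that violate the definition. The procedure terminates because widths decrease in recursive calls, and $\mathcal P$ or $W$ shrinks in each loop. By Lemma 12 no winning state is ever deleted, so $W$ is stable after Step 1.

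Suppose the procedure returns $W$, after a final sequence $\mathcal P_0\supsetneq\dots\supsetneq\mathcal P_n=\emptyset$. Let $\mathcal Q$ be nonempty and closed, and take the last $i$ with $\mathcal Q\subseteq\mathcal P_i$. The plan $p$ chosen for $\mathcal P_i$ lies in $\mathcal Q$, since otherwise $\mathcal Q\subseteq\mathcal P_{i+1}$. Thus Lemma 13 applies, and all states of $W$ are winning. Its proof also constructs winning strategies recursively. ∎

## 5 Games with two agents

### 5.1 Complexity

The procedure above is nonelementary in general. With two agents, parity turns out to cost no more than reachability.

**Theorem 14.** *Consider structures with two agents in which $\{a\}$ is upper, and objectives given by deterministic parity automata. Deciding whether $a$ has a finite-state profile that wins almost surely against every finite-state profile of the other agent is 2EXPTIME-complete.*

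*Proof. Upper bound.* The reduction of Section 3.2 gives a game of polynomial size with $k=m=1$. Let $V$ be its set of positions. At recursion depth $d\le|V|$, a monitor state is a tuple $(K,H_1,Z_1,\dots,H_d,Z_d)$. Call $(Z_1,\dots,Z_d)$ its *public part*. It is updated from the opponent's move and observation alone. At most $n=|V|\,2^{|V|(|V|+1)}$ elements of $S$ share a public part.

A plan is now a pair $(b,F)$ with $F\subseteq S$. Keep only the plans in which all elements of $F$ have the same public part. The sets $\mathcal Q$ of Lemma 10 consist of such plans, and the proof of Lemma 13 uses its hypothesis only for those sets. So the procedure remains correct.

In $E_{\mathcal P}$, keep only the states $(x,H',Z)$ in which all branches of $Z$ have the same set $F$, with the public part of $x$. These include the states $y_\beta$. They are closed under transitions, because $F$ and the label $(b,e)$ determine the next type.

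Such a $Z$ is described by $F$ and a subset of $\mathrm{Mov}\times F$. Each level of recursion therefore multiplies the number of public parts by at most $2^{(|\mathrm{Mov}|+1)n}$. All monitors and sets of plans thus have doubly exponential size. Each call makes doubly exponentially many recursive calls, and the depth is at most $|V|+1$. The total time is doubly exponential.

*Lower bound.* We adapt the reduction of [6], with a reachability objective. Take an alternating machine that uses $2^n$ cells on a given input and has binary branching. Assume that all its computations halt, say within $N$ steps.

The opponent writes a computation cell by cell. Between configurations a transition is announced publicly, by him in existential states and by $a$ in universal states. Before each cell, $a$ writes two $n$-bit numbers $i$ and $j$, bit by bit and hidden from him. The number $i$ should be the cell's address, and $j$ should stay constant.

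The game uses $i$ to delimit configurations, and checks the first configuration directly. When $i=j$, it compares the cell with the value determined by the announced transition and the three cells around $j$ in the previous configuration, which it has stored. A discrepancy or a rejecting state leads to the target. After an accepting configuration the simulation restarts publicly, with a new $j$. Agent $a$ may also order a restart after any configuration.

To keep $a$ honest, chance initially selects a bit position hidden from both agents. The game checks that bit of every $i$ and $j$, using the previous value and carry, and moves to a losing sink on an error. The opponent observes only the public events. Agent $a$ observes these and his moves. The structure has polynomial size, and $\{a\}$ is upper.

If the machine accepts, the opponent follows an accepting strategy, which is finite-state. The target cannot be reached before $a$ makes an error, and her first error is caught with probability at least $1/n$. So she does not win almost surely.

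If the machine rejects, $a$ counts correctly, draws $j$ and her transitions uniformly, and restarts after $N+1$ configurations. In each attempt, with probability at least $2^{-N}$, her transitions follow a refuting strategy for as long as the configurations are correct. The opponent then writes a rejecting state or a first wrong cell. He learns nothing about $j$, so the attempt reaches the target with probability at least $2^{-N-n}$. Hence she wins almost surely. ∎

### 5.2 Hidden moves

Condition 3 of Definition 3 cannot be dropped. The proof uses pairs of related words, in the spirit of consensus games [9].

**Theorem 15.** *With finite-state profiles on both sides, it is undecidable whether $\langle\!\langle a\rangle\!\rangle\,\mathbf F\mathbf G\,\neg\mathit{bad}$ holds in a structure with two agents. This holds even when the other agent is blind, so that conditions 1 and 2 of Definition 3 are satisfied.*

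*Proof.* No algorithm separates the deterministic Turing machines that accept the empty input from those that reject it. Given a machine, write its configurations as words padded on the right with blanks. The initial configurations, the rejecting configurations, and the successor relation $u\vdash u'$ on words of equal length are recognised by finite automata.

The game proceeds in phases. Chance first selects *left* or *right* with equal probability, hidden from both agents. The opponent spells two words $u,u'$ of equal length, one pair of letters per round. He then closes the words by naming one of four tests. Agent $a$ observes only the letters on the selected side and the fact that the words are closed. She answers *yes* or *no*, with the following effect.

- *Idle:* nothing happens.
- *Start:* if $u=u'$ is initial and she says no, a bad position is visited.
- *Stop:* if $u=u'$ is rejecting and she says yes, a bad position is visited.
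- *Step:* if $u\vdash u'$ and she says yes, a bad position is visited if the side is left. If the side is right, the play enters an absorbing position that is not bad.

Unless the play is absorbed, the next phase begins after a fixed delay. The opponent observes nothing.

Suppose the machine accepts. The set $L$ of padded configurations of its run is regular. Let $a$ answer yes exactly on $L$. A bad position can then be visited only in a step test with $u\in L$ and side left. In that case $u'\in L$ too, and the side is independent of the opponent's behaviour. So the probability of a bad visit in phase $n$ is at most the probability of absorption in phase $n$. The latter probabilities sum to at most one. By the Borel–Cantelli lemma, $a$ wins almost surely.

Suppose the machine rejects, by a run $u_0\vdash\dots\vdash u_r$ padded to a common length. Fix a profile of $a$. Consider the graph on her memory states at the start of a phase, with an edge whenever some word and some die outcomes lead from one state to another. Let $C$ be a reachable bottom component. Finitely many words suffice to realise its edges. Let $L$ be the set of words to which she may answer yes from some state of $C$.

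Either $u_0\notin L$, or $u_r\in L$, or $u_i\in L$ and $u_{i+1}\notin L$ for some $i$. Choose the corresponding start, stop or step test. From $C$ this test never leads to absorption, and from some state of $C$ it leads to a bad position with positive probability.

The opponent first plays idle phases with $u=u'$ that bring her memory into $C$ with positive probability. Afterwards he chooses at random, in each phase, between the chosen test and idle phases for the finitely many words above. This profile is finite-state. Once her memory is in $C$, bad positions are almost surely visited infinitely often. So $a$ does not win.

A decision procedure would therefore separate accepting from rejecting machines. ∎

## 6 Conclusion

With finite-state strategies and secret shared dice, almost-sure ATL\* is decidable for coalitions at the top of an observation hierarchy that see their opponents' moves. The quantifiers here come in the order opposite to that of hierarchical instances. Seeing the opponents' moves lets the coalition tell when a commitment has expired, and without it the problem is undecidable for two agents.

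We leave open winning with positive probability, coalitions that are not at the top of the hierarchy but keep their die secret, and the exact complexity for more than two agents.
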